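# The Price of Private Optimization over Infinite Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exponential mechanism privately selects a nearly optimal hypothesis from a finite class $\mathcal H$, at a cost of order $\log|\mathcal H|/\alpha$. For infinite classes, Chaudhuri and Hsu (2011) ran it on a finite cover obtained from a reference distribution or from public features. We ask what it costs to build the cover from the sensitive data instead.

Let $N_k(\mathcal H)$ be the largest number of answer sequences that $\mathcal H$ can produce on $k$ adaptively chosen points. Suppose each individual contributes a bounded loss that inspects at most $k$ predictions of the classifier. We show that the optimal excess loss under approximate differential privacy is $\Theta(\log N_k(\mathcal H)/\alpha)$. This holds for every class of finite Littlestone dimension, once $k$ exceeds roughly the square of that dimension, with the number of records and the inverse privacy slack polynomial in $k$. The upper bound comes from one mechanism that accepts an arbitrary low-sensitivity score.

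We then show that a reference distribution is needed only for part of each example. If the class has VC dimension $V$, and has Littlestone dimension at most $L$ once that part is fixed, then $\tilde O(V(L+\log\kappa)/(\alpha\epsilon))$ examples suffice in the realizable case, where $\kappa$ is the smoothness of that part. The product $VL$ cannot be improved.

## 1 Introduction

Many private learning algorithms follow one recipe: list finitely many candidates, score them on the data, and choose among them with the exponential mechanism (McSherry and Talwar, 2007). Nothing is required of the score except low sensitivity. The difficulty lies in the list, which must not reveal the data.

Chaudhuri and Hsu (2011) identified this as the obstacle to learning infinite classes over continuous domains. They gave two ways around it. One builds a cover from a known reference distribution, and the other builds it from unlabeled examples that are declared public. They also considered refining a cover with the sensitive data, and reported that the obvious method is too expensive. They objected to discretization because its cost reflects the fineness of the grid rather than the problem.

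Which intrinsic quantity, then, takes the place of $\log|\mathcal H|$ when no cover is supplied?

We show that it is the logarithm of the *sequential growth function* $N_k(\mathcal H)$. We consider databases in which each record is a loss that inspects at most $k$ predictions, possibly adaptively. An example is a user who interacts with a classifier for $k$ steps, where each input depends on the earlier answers. Under mild conditions on the parameters, the optimal excess total loss is

$$\Theta\left(\frac{\log N_k(\mathcal H)}{\alpha}\right)$$

(Theorem 4). The bounds match up to constants for each individual class. The upper bound is attained by an algorithm that outputs a member of $\mathcal H$, while the lower bound allows any output.

The mechanism behind the upper bound accepts any score of sensitivity one. Its output cannot be distinguished from the nearly optimal hypotheses by looking at $k$ points. Its cover depends on the data, and may change a great deal between neighboring databases. We weight the cover so that every candidate that disappears can be charged to a much heavier one.

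Arbitrary scores let us choose a classifier's values on parts of the domain that contain no training examples. This yields a second result (Theorem 5): prior knowledge is needed only for an attribute $\phi(x)$ on whose level sets the class has bounded Littlestone dimension. The rest of the example may have any distribution.

Our results are information-theoretic, and the algorithms are not efficient in general. Section 2 gives definitions, Section 3 the lower bound, and Section 4 the mechanism and the characterization. Section 5 treats partial reference distributions. The remaining proofs are in the appendices.

### 1.1 Related work

The closest work is that of Moran and Yan (2026). They learn a class of Littlestone dimension $d$ from $O(d\log d)$ examples for fixed accuracy and privacy parameters. Our mechanism takes several ideas from theirs:

- a bonus for high rank, and witness sets fixed in advance;
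- greedy selection from the top rank down;
- charging lost candidates to candidates of higher rank;
- majorities of good families, which go back to Malliaris and Shelah (2014).

Their candidates are built from the labelings of the sample points. Ours are built from the level sets of a score, which need not refer to any points. We also use a different rank and a new counting lemma (Lemma 3). Together these replace $d\log d$ by a quantity that is tight for each class.

Earlier mechanisms for large ranges restrict the score, through bounded growth or quasi-concavity (Beimel et al., 2013) or a margin condition (Chaudhuri et al., 2014). Lower bounds for selection from an unstructured finite set appear in Chaudhuri et al. (2014) and Steinke and Ullman (2017). Our lower bound erases one member of a random chain, an argument used by Stemmer and Tsfadia (2026).

**Other related work.** Finite Littlestone dimension characterizes private PAC learnability (Alon et al., 2022), and Dharangutte and Sanyal (2027) characterize the PAC sample complexity by their stable radius. Those results concern losses that inspect one prediction. Our class-by-class lower bound uses longer interactions. The minimax step that makes our output proper follows ideas of Ghazi et al. (2021) and Hanneke et al. (2021).

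Reference distributions on the whole domain were studied further by Haghtalab et al. (2020) and Blanchard et al. (2026). Ghazi et al. (2024) study convex optimization with partly public examples.

## 2 Preliminaries

### 2.1 Privacy model

A database is a sequence of $m$ records. Two databases are neighbors if they differ in one record.

**Definition 1.** An algorithm $\mathcal A$ is *$(\alpha,\delta)$-private* if, for all neighbors $S,S'$ and all sets $E$ of outputs,
$$\Pr[\mathcal A(S)\in E]\le e^\alpha\Pr[\mathcal A(S')\in E]+\delta.$$

Throughout, $\alpha\in(0,1]$. The slack $\delta$, accuracy $\epsilon$ and failure probability $\beta$ lie in $(0,1/2]$. Iterating the definition shows that if $S$ and $S'$ differ in at most $u$ records, then

$$\Pr[\mathcal A(S)\in E]\le e^{u\alpha}\bigl(\Pr[\mathcal A(S')\in E]+\delta/\alpha\bigr).\tag{1}$$

### 2.2 Learning model

Let $\mathcal H$ be a nonempty class of functions $\mathcal X\to\{\pm1\}$. A *query tree* is a finite binary tree whose internal nodes are labeled by points of $\mathcal X$. A function $g$ *reaches* a leaf by starting at the root and branching according to $g(x)$ at each node labeled $x$.

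**Definition 2.** The *sequential growth function* $N_k(\mathcal H)$ is the largest number of leaves reached by members of $\mathcal H$ in a query tree of depth at most $k$.

The Littlestone dimension is the supremum of those $d$ with $N_d(\mathcal H)=2^d$, and is at least the VC dimension. If it equals $d$, then $N_k(\mathcal H)\le\min\{|\mathcal H|,(k+1)^d\}$; see Bhaskar (2021), where $N_k$ is called the thicket shatter function.

**Definition 3.** A *$k$-query loss* $\psi$ is a query tree of depth at most $k$ with a number in $[0,1]$ at each leaf. Its value $\psi(g)$ is the number at the leaf reached by $g$. On a database $(\psi_1,\dots,\psi_m)$, the *excess loss* of $g$ is
$$\sum_i\psi_i(g)-\inf_{h\in\mathcal H}\sum_i\psi_i(h).$$

A labeled example defines a $1$-query loss. More generally, a *score* assigns to each database $S$ a bounded function $q_S:\mathcal H\to[0,\infty)$, with $\|q_S-q_{S'}\|_\infty\le1$ for neighbors. Lower scores are better.

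Statements about i.i.d. examples are made under the usual measurability conventions. Examples are *realizable* if some member of $\mathcal H$ supplies their labels.

### 2.3 Additional definitions and notation

For a class $\mathcal C$, a function $g$ and a set $A\subseteq\mathcal X$, let $\mathcal C[g,A]$ be the set of members of $\mathcal C$ that agree with $g$ on $A$. The *$k$-closure* of $\mathcal C$ is
$$\mathrm{cl}_k(\mathcal C)=\{g:\ \mathcal C[g,A]\ne\emptyset\text{ whenever }|A|\le k\}.$$
Taking the $k$-closure twice adds nothing.

A distribution $\mathcal D$ is *$\kappa$-smooth* with respect to $\mathcal U$ if $\mathcal D(A)\le\kappa\,\mathcal U(A)$ for all measurable $A$. The letter $C$ denotes a sufficiently large universal constant, and $\tilde O$ hides factors polylogarithmic in $V,L,1/\alpha,1/\beta,1/\delta$ and $1/\epsilon$.

## 3 Lower bounds for private optimization

We hide a random chain of nested sets among the leaves of one query tree. An output with small loss enters the chain at some level, and this exposes the records that describe that level.

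**Theorem 1.** *Let $N=N_k(\mathcal H)\ge2$, $\alpha\le1/4$, $\delta\le\alpha/(400k^2)$ and $m\ge(\ln N)/\alpha$. Let $\mathcal A$ be an $(\alpha,\delta)$-private algorithm that receives $m$ $k$-query losses and outputs any function. Then on some database, with probability more than $1/4$, its excess loss is at least $(\ln N)/(8\alpha)$.*

*Proof.* Fix a tree of depth at most $k$ in which $\mathcal H$ reaches $N$ leaves. Put
$$r=\min\{N,64k^2\},\qquad T=\left\lfloor\frac{\ln N}{\ln r}\right\rfloor,\qquad u=\left\lfloor\frac{\ln r}{2\alpha}\right\rfloor.$$
Then $1\le T\le k$, $u\ge1$, and $(\ln N)/(8\alpha)\le uT\le m$.

Fix a set $E_T$ of $r^T$ reached leaves. Choose a uniformly random chain $E_0\subset\dots\subset E_T$ with $|E_t|=r^t$, and put $E_{-1}=\emptyset$. For $0\le t<T$, let $\psi_t$ be the loss that is $0$ on $E_t$ and $1$ on all other leaves. The database $S$ has $u$ copies of each $\psi_t$, padded with zero losses.

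Some hypothesis has total loss $0$. A function with total loss less than $uT$ must reach $E_t\setminus E_{t-1}$ for some $t<T$.

Fix $t$, and obtain $S^{(t)}$ by replacing the copies of $\psi_t$ with zero losses. Condition on all members of the chain except $E_t$. This determines $S^{(t)}$, while $E_t$ remains uniform among the sets of its size between $E_{t-1}$ and $E_{t+1}$. Any given leaf therefore lies in $E_t\setminus E_{t-1}$ with probability at most $1/r$, and the same holds for the leaf reached by $\mathcal A(S^{(t)})$.

Apply (1) for each fixed chain, average over chains, and sum over $t$. This gives
$$\Pr[\text{excess loss}<uT]\le T\sqrt r\left(\frac1r+\frac\delta\alpha\right)\le\frac T{\sqrt r}+\frac1{50}.$$
If $r=N$, then $T=1$ and $T/\sqrt r\le1/\sqrt2$. Otherwise $T/\sqrt r\le1/8$. In both cases the bound is below $3/4$, so some chain gives the required database. ∎

If the Littlestone dimension is infinite, then $N=2^k$ and the lower bound grows linearly in $k$.

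## 4 Upper bounds for private optimization

Applied to an infinite set of unrelated candidates, the argument above rules out always returning a candidate of nearly optimal score. We therefore return a function in the $k$-closure of the nearly optimal hypotheses. For example, if infinitely many point indicators score well, we may return the constant function $-1$.

### 4.1 Algorithm

Fix $k$, let $R=\lfloor\log_2N_k(\mathcal H)\rfloor+1$, and assume $k\ge2R$. Define
$$\ell=\lfloor\log_2(k/R)\rfloor,\qquad b=2^\ell,\qquad c_n=\max\left\{3,\frac{\log_2(4n)}{\ell}\right\},\qquad c=c_k.$$
Thus $\ell\ge1$ and $bR\le k$. Let $\mathcal F=\mathrm{cl}_k(\mathcal H)$.

**Ranks and witnesses.** For $0\le r\le R$, say that $g$ has property $P_r$ if
$$N_{br}(\mathcal H[g,A])\ge2^r\quad\text{whenever }|A|\le k-br.$$
Every $g\in\mathcal F$ has $P_0$. No function has $P_R$, because $N_{bR}(\mathcal H)<2^R$.

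The *rank* $\rho(g)\in\{0,\dots,R-1\}$ is the largest $r$ for which $g$ has $P_r$. For each $h\in\mathcal F$ of rank $r$, fix a *witness* $A_h$ to the failure of $P_{r+1}$:
$$|A_h|\le k-b(r+1),\qquad N_{b(r+1)}(\mathcal H[h,A_h])<2^{r+1}.\tag{2}$$
Ranks and witnesses do not depend on the data.

**Levels.** Extend and rescale the score by setting, for $g\in\mathcal F$,
$$z_S(g)=\frac\alpha2\,\sup_{|A|\le k}\ \inf_{h\in\mathcal H[g,A]}q_S(h).$$
This changes by at most $\alpha/2$ between neighbors. The *level* of $g$ is $\lfloor z_S(g)\rfloor$. We say that $h$ *covers* $g$ if

- $\rho(h)\ge\rho(g)+\ell$,
- $g$ agrees with $h$ on $A_h$, and
- the level of $h$ is at most the level of $g$.

> **Algorithm $\mathcal A_1$.**
> **Input:** database $S$, score $q$, resolution $k$, privacy parameters $\alpha,\delta$.
> **Output:** $g\in\mathcal F$.
>
> 1. Start with $\mathcal G_S=\emptyset$. For $r=R-1,\dots,0$, add every function of rank $r$ that is not covered by a function already added.
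> 2. Let $\lambda=2c+1+\log_2(96/\delta)/\ell$.
> 3. Return $g\in\mathcal G_S$ with probability proportional to $w_S(g)=2^{\lambda\rho(g)}e^{-z_S(g)}$.

Lemma 6 shows that $\mathcal G_S$ is finite.

### 4.2 Privacy and learning guarantees

**Theorem 2.** *For every score, Algorithm $\mathcal A_1$ is $(\alpha,\delta)$-private.*

**Theorem 3.** *For every score and database, with probability at least $1-\beta$, the output of $\mathcal A_1$ lies in*
$$\mathrm{cl}_k\bigl(\{h\in\mathcal H:\ q_S(h)\le\inf q_S+\Gamma\}\bigr),\qquad\text{where}\quad\Gamma=\frac C\alpha\left(R\,\frac{\log(k/\delta)}{\log(k/R)}+\log\frac1\beta\right).$$

The output can be converted to a member of $\mathcal H$ without consulting the data again.

**Lemma 1.** *Let $\mathcal H$ have finite Littlestone dimension and VC dimension at most $V$, where $V\ge1$. Let $\gamma\in(0,1)$ and $k\ge CV/\gamma^2$. For each $g\in\mathrm{cl}_k(\mathcal H)$, there is a finitely supported distribution $\mu_g$ on $\mathcal H$ with $\Pr_{h\sim\mu_g}[h(x)\ne g(x)]\le\gamma$ for every $x$.*

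These results combine to give our main theorem.

**Theorem 4.** *Fix $\theta\ge3$. Let $|\mathcal H|\ge2$, and suppose that*
$$R\le\sqrt k,\qquad\alpha\le\frac14,\qquad k^{-\theta}\le\delta\le\frac\alpha{400k^2},\qquad\frac{\ln N_k(\mathcal H)}\alpha\le m\le k^\theta.$$
*The least excess loss that an $(\alpha,\delta)$-private algorithm can guarantee with probability $3/4$, on all databases of $m$ $k$-query losses, is*
$$\Theta\left(\frac{\log N_k(\mathcal H)}\alpha\right).$$
*The constants depend only on $\theta$. The statement holds whether or not the output must belong to $\mathcal H$.*

For a class of Littlestone dimension $d$, the condition $R\le\sqrt k$ holds whenever $k\ge Cd^2\log^2(d+1)$. We also obtain a proper learner for the non-realizable case of ordinary classification.

**Corollary 1.** *Let $\mathcal H$ have VC dimension $V\ge1$, and let $k=\lceil(m/(\beta\delta))^4\rceil$. Suppose that*
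$$m\ge C\left(\frac{V+\log(1/\beta)}{\epsilon^2}+\frac{\log N_k(\mathcal H)+\log(1/\beta)}{\alpha\epsilon}\right).$$
*Then an $(\alpha,\delta)$-private algorithm, given $m$ i.i.d. labeled examples, returns a member of $\mathcal H$ with excess generalization error at most $\epsilon$, with probability at least $1-\beta$.*

For constant $\beta$, the second term recovers both the $\log|\mathcal H|$ dependence of Kasiviswanathan et al. (2008) and the nearly linear dependence on $d$ of Moran and Yan (2026). Proofs for this section are in Appendix B.

### 4.3 Examples

Both examples are in the parameter range of Theorem 4.

**Example 1.** Let $\mathcal H$ consist of $2^d$ distinct thresholds on $[0,1]$. Binary search gives $N_k=2^d$, so the optimal excess loss is $\Theta(d/\alpha)$. For these losses, the logarithmic cost of refining a discretization is unavoidable, even with approximate privacy and improper outputs.

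**Example 2.** Let $\mathcal H$ consist of the indicators of hyperplanes through the origin in $\mathbb R^{d+1}$. Predicting with the span of the positive examples makes at most $d$ mistakes, so $N_k\le(k+1)^d$. Points in general position give $N_k\ge\binom kd$. The optimal excess loss is therefore $\Theta(d\log k/\alpha)$.

The two classes have the same Littlestone dimension, so that dimension alone does not determine the answer.

## 5 Learning with a partial reference distribution

Fix a map $\phi:\mathcal X\to\mathcal Z$, and call each set $\phi^{-1}(v)$ a *slice*. The learner knows a reference distribution $\mathcal U$ on $\mathcal Z$, but nothing about the distribution within slices. It may never see two examples from the same slice.

### 5.1 Main results

**Theorem 5.** *Let $\mathcal H$ have VC dimension $V\ge1$, and let its restriction to every slice have Littlestone dimension at most $L$, where $L\ge1$. Given $\mathcal U$ and $\kappa$, there is an $(\alpha,\delta)$-private algorithm with sample requirement*
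$$\tilde O\left(\frac{V(L+\log\kappa)}{\alpha\epsilon}\right)$$
*and the following guarantee. If the examples are realizable and the law of $\phi(x)$ is $\kappa$-smooth with respect to $\mathcal U$, then with probability at least $1-\beta$ it returns a classifier of error at most $\epsilon$.*

Taking $\phi$ to be the identity gives the setting of Chaudhuri and Hsu (2011).

The algorithm first selects $O(V)$ slices on which the values of a hypothesis nearly determine its behavior on the data. It then runs $\mathcal A_1$ on the restriction of $\mathcal H$ to those slices, scoring each restriction by its best extension. The slices need not contain any training example, which is why an arbitrary score is needed.

**Theorem 6.** *Let $V\ge1$, $L\ge C$ and $\epsilon\le1/9000$. There are a class of VC dimension $2V$, a map $\phi$ whose slices have Littlestone dimension at most $L$, and a distribution $\mathcal U$ with the following property. Suppose a $(1,1/m)$-private learner uses $m$ examples and has error at most $\epsilon$ with probability $29/30$, whenever the examples are realizable and $\phi(x)\sim\mathcal U$. Then $m=\Omega(VL/\epsilon)$.*

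We do not claim that the $\log\kappa$ term is optimal. Both proofs are in Appendix C.

### 5.2 Example: inequalities and equations

Write $x=(v,w)\in\mathbb R^p\times\mathbb R^s$, and let $\phi(x)=v$. Let each hypothesis accept when one linear inequality in $v$ and one linear equation in $(v,w)$ both hold.

This class has infinite Littlestone dimension. The data may also concentrate on an unknown hyperplane, so no single reference distribution on $\mathcal X$ is adequate. However, $V=O(p+s)$, and each restriction to a slice is the indicator of an affine subspace or the empty set, so $L\le s+1$. By Theorem 5, a reference distribution for $v$ suffices.

## A Standard facts

**Fact 1** (uniform convergence; Talagrand, 1994). For a family of sets of VC dimension $V$, a sample of at least $C(V+\log(1/\beta))/\gamma^2$ i.i.d. points estimates all their probabilities within $\gamma$, with probability at least $1-\beta$.

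We also use that the disagreement sets $\{h\ne h'\}$ of a class of VC dimension $V$ have VC dimension $O(V)$, and that the dual class has finite VC dimension.

**Fact 2** (McSherry and Talwar, 2007). Given $J$ fixed candidates and a score, the exponential mechanism is $(\alpha,0)$-private. With probability at least $1-\beta$, its output scores within $(2/\alpha)\ln(J/\beta)$ of the minimum.

**Fact 3** (Littlestone, 1988). The Littlestone dimension equals the optimal deterministic online mistake bound.

## B Proofs from Section 4

### B.1 Some lemmas

Any $j$ distinct functions reach distinct leaves in some tree of depth at most $j-1$. To see this, repeatedly split a leaf reached by two of them.

**Lemma 2.** *Let all members of $G$ have $P_s$. Let $t\ge1$, $s+t\le R$ and $|A|\le k-b(s+t)$. For any function $f$, if $N_{bt}(G[f,A])\ge2^t$, then $N_{b(s+t)}(\mathcal H[f,A])\ge2^{s+t}$.*

*Proof.* Take a tree witnessing the assumption. For each reached leaf, choose $g\in G[f,A]$ reaching it, and let $A'$ be the set of points on its path. Every member of $\mathcal H[g,A\cup A']$ lies in $\mathcal H[f,A]$ and reaches this leaf. Since $|A\cup A'|\le k-bs$, these members reach at least $2^s$ leaves in some tree of depth at most $bs$. Attach that tree at the leaf. ∎

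Call a finite set $G$ of at least two functions *$n$-good* if, at every point, fewer than $|G|/(2n)$ of them disagree with the majority label. Call a set *$n$-thin* if it has no $n$-good subset.

**Lemma 3.** *Let $t\ge1$. If $G$ is $n$-thin and $|G|\ge2^{c_nt}$, then $N_{bt}(G)\ge2^t$.*

*Proof.* We may assume that $M=|G|$ is finite. If $t\le\ell$, then $2^t$ members can be separated in depth less than $b$.

For $t>\ell$, we find $j\in\{1,\dots,\ell\}$ and a tree of depth less than $b$ with $2^j$ leaves, each reached by at least $M2^{-c_nj}$ members. Subsets of thin sets are thin, so induction with $t-j$ at each leaf then completes the proof.

Start with $G_0=G$. While $|G_{i-1}|>M/2$, the set $G_{i-1}$ has at least two members and is not good. So there is a point $x_i$ whose minority part $B_i\subset G_{i-1}$ satisfies
$$\frac M{4n}\le|B_i|\le\frac{|G_{i-1}|}2.$$
Put $G_i=G_{i-1}\setminus B_i$. When this stops, the parts $B_i$ have total size at least $M/2$, and more than $M/4$ members remain.

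We claim that for some $j\le\ell$, at least $2^j-1$ parts have size at least $M2^{-c_nj}$. If there are at least $b-1$ parts, take $j=\ell$, since $2^{c_n\ell}\ge4n$. Otherwise, suppose the claim fails, and sort the parts by decreasing size. Those in positions $2^j-1,\dots,2^{j+1}-2$ each have size less than $M2^{-3j}$. The total size is then at most
$$M\sum_{j\ge1}2^j2^{-3j}=M/3,$$
a contradiction.

Choose $2^j-1$ such parts. Query their points in the original order, stopping at the first minority answer. Each chosen part reaches its own leaf, and the members that were never removed reach the last leaf. This is the required tree. ∎

**Lemma 4.** *For every $n\ge1$, we have $\log_2N_n(\mathcal H)<c_nR$.*

*Proof.* In a tree of depth at most $n$, choose one hypothesis for each reached leaf. Let $G$ be any subset of at least two of them. All but at most one member of $G$ disagree with its pointwise majority somewhere on the majority's path. Some point therefore has at least $(|G|-1)/n\ge|G|/(2n)$ dissenters.

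Thus the chosen set is $n$-thin. If its size were at least $2^{c_nR}$, Lemma 3 would give $N_{bR}(\mathcal H)\ge2^R$, which is false. ∎

**Lemma 5.** *Let $G\subseteq\mathcal F$ be $k$-good, with all members of rank $s$, and let $f$ be its pointwise majority. Then $f\in\mathrm{cl}_k(G)\subseteq\mathcal F$, $\rho(f)\ge s+\ell$, and $z_S(f)\le\max_{g\in G}z_S(g)$.*

*Proof.* Some point has a dissenter, so $|G|>2k$. For $|A|\le k$, a union bound gives $|G[f,A]|>|G|/2>b$. Hence $f\in\mathrm{cl}_k(G)$. The bound on $z_S(f)$ follows because each set $\mathcal H[f,A]$ equals $\mathcal H[g,A]$ for some $g\in G$.

Let $t=\min\{\ell,R-s\}\ge1$. Each $G[f,A]$ has at least $2^t$ members, so $N_{bt}(G[f,A])\ge2^t$. By Lemma 2, $f$ has $P_{s+t}$. Since no function has $P_R$, we must have $t=\ell$. ∎

**Lemma 6.** *Let $G$ be the set of members of $\mathcal G_S$ with a given rank $s$ and a given level. Then:*

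1. *$|G|<2^{c(R-s)}$;*
2. *$|G[h,A_h]|<2^{c(t+1)}$ for every $h\in\mathcal F$ of rank $s+t$, where $t\ge0$.*

*In particular, $\mathcal G_S$ is finite.*

*Proof.* We first show that $G$ is $k$-thin. Suppose it has a good subset with majority $f$. Let $h'=f$ if $f\in\mathcal G_S$, and otherwise let $h'\in\mathcal G_S$ cover $f$.

By Lemma 5, $h'$ has rank at least $s+\ell$ and level at most that of $G$. Moreover, some $g\in G$ agrees with $f$, and hence with $h'$, on $A_{h'}$. So $h'$ covers $g$, and $g$ would not have been added. This is a contradiction.

If part 1 failed, Lemma 3 and then Lemma 2 with $A=\emptyset$ would give $N_{bR}(\mathcal H)\ge2^R$. If part 2 failed, the same lemmas with $A=A_h$ would contradict (2). Finally, a bounded score has only finitely many levels. ∎

We will use the following geometric-series bound. If a set has at most $J$ members on each level, and all of them satisfy $z_S\ge z_0$, then
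$$\sum_g e^{-z_S(g)}\le J e^{-z_0}\left(1+\frac1{1-e^{-1}}\right)\le2.6\,Je^{-z_0}.\tag{3}$$

### B.2 Proof of Theorem 2

Let $S,S'$ be neighbors. Write $\mathcal G,z,w$ for the objects built from $S$, and $Z$ for the total weight of $\mathcal G$. Primes denote the objects built from $S'$. Let $\eta=\delta/4$.

Each $g\in\mathcal G\setminus\mathcal G'$ is covered, with respect to $S'$, by some $h\in\mathcal G'$. Charge $g$ to one such $h$.

Fix $h$ and $t\ge\ell$, and consider the functions of rank $\rho(h)-t$ charged to $h$. They agree with $h$ on $A_h$, so by Lemma 6 fewer than $2^{c(t+1)}$ of them lie on any one level of $z$. Each also satisfies
$$z(g)\ge z'(g)-\tfrac12>z'(h)-\tfrac32.$$
By (3), their total weight under $w$ is at most $12\cdot2^{c(t+1)-\lambda t}w'(h)$. The choice of $\lambda$ gives
$$12\sum_{t\ge\ell}2^{c(t+1)-\lambda t}\le24\cdot2^{-(\lambda-2c)\ell}\le\eta.$$
Summing over $h$ yields $w(\mathcal G\setminus\mathcal G')\le\eta Z'$. By symmetry, $w'(\mathcal G'\setminus\mathcal G)\le\eta Z$.

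On common candidates, $w$ and $w'$ differ by a factor of at most $e^{\alpha/2}$. Hence $Z'\le(e^{\alpha/2}+\eta)Z$. If an event has probabilities $p$ and $p'$ under $S$ and $S'$, then
$$p\le\frac{Z'}Z\bigl(e^{\alpha/2}p'+\eta\bigr)\le\bigl(e^{\alpha/2}+\eta\bigr)\bigl(e^{\alpha/2}p'+\eta\bigr)\le e^\alpha p'+4\eta.\qquad∎$$

### B.3 Proof of Theorem 3

Let $z^*=(\alpha/2)\inf q_S$. Some $h\in\mathcal H$ has $z_S(h)\le z^*+1$. Either $h$ or a function covering it belongs to $\mathcal G_S$, so the total weight is at least $e^{-z^*-2}$.

By Lemma 6, (3), and $\lambda\ge c$, the candidates with $z_S\ge z^*+y$ have total weight at most $2.6R\,2^{\lambda R}e^{-z^*-y}$. Their probability is therefore at most $\beta$ when
$$y=\lambda R\ln2+\ln(20R/\beta).$$
Every other candidate agrees, on any $k$ points, with a hypothesis of score less than $\inf q_S+2y/\alpha$. The theorem follows because $\lambda=O(\log(k/\delta)/\ell)$ and $\ell\ge\frac12\log_2(k/R)$. ∎

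### B.4 Proof of Lemma 1

Let $M(h,x)=\mathbb 1[h(x)\ne g(x)]$, extended bilinearly to finitely supported distributions. The rows of $M$ have the same VC and Littlestone dimensions as $\mathcal H$.

For any finitely supported $\nu$ on $\mathcal X$, Fact 1 supplies at most $k$ points that estimate every $M(h,\nu)$ within $\gamma/4$. A hypothesis agreeing with $g$ on these points has $M(h,\nu)\le\gamma/4$. The minimax theorem for finite games now gives:

(a) For each finite $Y\subseteq\mathcal X$, some finitely supported $\mu$ has $M(\mu,x)\le\gamma/4$ for all $x\in Y$.

Suppose the lemma fails. A finite set of rows has finitely many distinct columns, so the same theorem gives:

(b) For each finite $\mathcal H_0\subseteq\mathcal H$, some finitely supported $\nu$ has $M(h,\nu)\ge\gamma$ for all $h\in\mathcal H_0$.

By Fact 1 for the rows and the columns, we may take $\mu$ and $\nu$ to be uniform on tuples of one fixed length, at an additional cost of $\gamma/4$. Alternate (a) and (b), each time using all previously chosen supports. This gives distributions $\mu_i$ on tuples $(h_{i,a})_a$ and $\nu_i$ on tuples $(x_{i,a})_a$ such that, for $i<j$,
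$$M(\mu_j,\nu_i)\le\gamma/2<3\gamma/4\le M(\mu_i,\nu_j).$$
So for each $i<j$ there are positions $a,a'$ with $M(h_{j,a},x_{i,a'})=0$ and $M(h_{i,a},x_{j,a'})=1$.

By Ramsey's theorem, one pair $(a,a')$ works throughout an infinite set of indices. For distinct $i,j$ in this set, $M(h_{i,a},x_{j,a'})=\mathbb 1[i<j]$. Using alternate indices for rows and columns gives infinitely many thresholds. Binary search on them shows that the Littlestone dimension is infinite, a contradiction. ∎

### B.5 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* The lower bound is Theorem 1.

For the upper bound, $R\le\sqrt k$ implies that $\ell\ge\frac14\log_2k$ and that the Littlestone dimension is less than $R$. Let $n=k^{\theta'}$, where the integer $\theta'$ is sufficiently large in terms of $\theta$. By Lemma 4, the quantity $R'=\lfloor\log_2N_n(\mathcal H)\rfloor+1$ is $O(\theta'R)$, and so is at most $\sqrt n$.

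Run $\mathcal A_1$ at resolution $n$, with total loss as the score. Theorem 3 with $\beta=1/8$ gives $\Gamma=O_\theta(R/\alpha)$.

Let $A$ be the set of at most $mk\le n$ points inspected when the losses are evaluated on the output $g$. Any function agreeing with $g$ on $A$ has the same total loss. Thus, with probability at least $7/8$, the excess loss of $g$ is at most $\Gamma$.

Finally, draw $h\sim\mu_g$ from Lemma 1 with $\gamma=1/(8mk)$, which our choice of $n$ permits. This is post-processing, and $h$ agrees with $g$ on $A$ with probability at least $7/8$. ∎

*Proof of Corollary 1.* The assumption gives $R\le m\le k^{1/4}$, so the Littlestone dimension is finite. Run $\mathcal A_1$ with the number of mistakes as the score. Since $k\ge m$, Theorem 3 shows that $g$ has excess empirical error at most $\epsilon/4$, except with probability $\beta/3$.

Draw $h\sim\mu_g$ with $\gamma=\beta\epsilon/12$. By Markov's inequality, $h$ and $g$ differ on at most $\epsilon m/4$ examples, except with probability $\beta/3$. By Fact 1, all empirical errors in $\mathcal H$ are within $\epsilon/4$ of the true errors, except with probability $\beta/3$. Adding these errors proves the claim. ∎

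## C Proofs from Section 5

### C.1 A weak learner

We allow a database to contain blank records, which contribute nothing to any count.

**Lemma 7.** *Under the assumptions of Theorem 5, there is an $(\alpha,\delta)$-private algorithm with the following guarantee. If its nonblank records are $n$ i.i.d. examples, where*
$$n\ge n_0(\kappa,\beta):=\frac{CV}\alpha\left(L\log\frac{VL}{\beta\delta}+\log\kappa\right),$$
*then with probability at least $1-5\beta$ it returns a member of $\mathcal H$ with error at most $1/8$.*

*Proof.* Let $\mathcal D$ be the unlabeled distribution. Call $A\subseteq\mathcal X$ a *net* if any two hypotheses agreeing on $A$ disagree with probability at most $1/100$ under $\mathcal D$. By Fact 1, there is $a=O(V)$, with $a\ge V$, such that $a$ draws from $\mathcal D$ form a net with probability at least $1/2$. The algorithm is as follows.

1. Draw a pool of $p=\lceil C\kappa a\log(2/\beta)\rceil$ values from $\mathcal U$.
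2. For each $a$-tuple $B$ from the pool, let $\mathcal X_B$ be the union of its slices. Define
$$s(B)=\min_{A\subseteq\mathcal X_B,\ |A|\le a}\ \ \max_{h\in\mathcal H,\ h'\in\mathcal H[h,A]}\#\{i:h(x_i)\ne h'(x_i)\}.$$
Select $B$ by the exponential mechanism with parameter $\alpha/2$.
3. Run $\mathcal A_1$ on the restriction of $\mathcal H$ to $\mathcal X_B$, with parameters $(\alpha/2,\delta)$ and $k=\lceil(CaL/\beta)^4\rceil$. Score a restriction by the fewest mistakes made by any of its extensions in $\mathcal H$. Let $g$ be the output.
4. Draw a restriction from $\mu_g$, using Lemma 1 with $\gamma=\beta/a$. Return an extension $h\in\mathcal H$, chosen by a fixed rule.

Both scores have sensitivity one, and step 4 does not use the data. Privacy follows by composition.

By Fact 3, running a separate online learner on each slice shows that the class in step 3 has Littlestone dimension at most $aL$. Its parameter $R$ is therefore at most $aL\log_2(k+1)+1\le\sqrt k$. Theorem 3 gives $\Gamma=O(aL\log(k/\delta)/\alpha)\le n/25$.

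Each of the following five statements fails with probability at most $\beta$.

*First, some $\mathcal X_B$ contains a net of size at most $a$.* By smoothness, $\mathcal U$ is a mixture that gives weight $1/\kappa$ to the law of $\phi(x)$. We may therefore regard each pool value as coming, with probability $1/\kappa$, from a fresh $x\sim\mathcal D$. A Chernoff bound gives at least $\lceil\log_2(2/\beta)\rceil$ disjoint groups of $a$ such points, except with probability $\beta/2$. One of the groups is a net, except with probability $\beta/2$.

*Second, all empirical disagreements are within $1/100$ of their probabilities.* This is Fact 1. Together with the first statement, it gives $\min_Bs(B)\le n/50$.

*Third, the selected tuple has $s(B)\le\min s+n/50$.* This follows from Fact 2, since there are at most $p^a$ tuples. Thus $s(B)\le n/25$. Let $A$ attain the minimum in the definition of $s(B)$.

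*Fourth, $g$ agrees on $A$ with some $h'\in\mathcal H$ that makes at most $n/25$ mistakes.* This follows from Theorem 3, since the minimum score is zero and $|A|\le k$.

*Fifth, $h$ agrees with $g$ on $A$.* The set $A$ is determined before step 4, so this follows from Lemma 1 and a union bound.

When all five hold, $h$ and $h'$ agree on $A$, so $h$ makes at most $2n/25$ mistakes. Its true error is at most $2/25+1/100<1/8$. ∎

### C.2 Proof of Theorem 5

We boost by filtering, in the manner of Freund (1995). Let $T=\lceil\log_{3/2}(5/\epsilon)\rceil$ and $n_0=n_0(5T\kappa/\epsilon,\ \beta/(6T))$. Divide the data into $T$ blocks of $\lceil10Tn_0/\epsilon\rceil$ examples. Start with the weight function $W_0\equiv\epsilon/5$ on labeled examples.

In round $t$, put $u_t=W_{t-1}\mathbb 1[W_{t-1}<1]$. Keep each example in block $t$ with probability $u_t(x,y)$, and otherwise replace it by a blank. Run the weak learner to obtain $h_t$, and set
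$$W_t=\begin{cases}W_{t-1}&\text{if }W_{t-1}\ge1,\\ \frac92W_{t-1}&\text{if }W_{t-1}<1\text{ and }h_t(x)\ne y,\\ \frac12W_{t-1}&\text{otherwise.}\end{cases}$$
Return the majority vote of $h_1,\dots,h_T$. Each example is used in only one round, and that round is private given the earlier outputs. So the algorithm is $(\alpha,\delta)$-private.

Suppose $\mathbb E u_t\ge\epsilon/(5T)$, where expectations are over a fresh example. The kept examples are i.i.d. from the distribution reweighted by $u_t$, under which $\phi(x)$ is $(5T\kappa/\epsilon)$-smooth. At least $n_0$ are kept, except with probability $\beta/(6T)$. Thus, except with probability $\beta/T$, the error $e_t$ of $h_t$ under this distribution is at most $1/8$. In that case
$$\mathbb EW_t-\mathbb EW_{t-1}=\bigl(4e_t-\tfrac12\bigr)\,\mathbb Eu_t\le0.$$
If instead $\mathbb Eu_t<\epsilon/(5T)$, the expected weight increases by at most $3.5\epsilon/(5T)$, whatever $h_t$ is.

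Hence $\mathbb EW_T\le0.9\epsilon$ with probability at least $1-\beta$. If at least half of the $h_t$ err on an example, then either its weight was frozen at a value of at least $1$, or $W_T\ge(\epsilon/5)(3/2)^T\ge1$. By Markov's inequality, the majority has error at most $\epsilon$. The number of examples is $O(T^2n_0/\epsilon)$. ∎

### C.3 Proof of Theorem 6

We use Theorem 1.1 of Stemmer and Tsfadia (2026), in the form given in its footnote. For each $L\ge4$, there is a class $\mathcal H_L$ on a finite domain, with VC dimension $2$ and Littlestone dimension $L$, such that the following holds. Every $(1,1/n)$-private learner that uses $n$ examples, and has error at most $1/10$ with probability $9/10$ on all realizable distributions, satisfies $n=\Omega(L)$.

Take $V$ disjoint copies of this domain and one dummy point. A hypothesis chooses a member of $\mathcal H_L$ independently on each copy, and labels the dummy $-1$. The slices are the copies and the dummy. Let $\mathcal U$ give mass $300\epsilon/V$ to each copy and the rest to the dummy. The dimensions are as claimed.

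Let $\mathcal A$ be a learner as in the theorem, and put $n=\lceil9000m\epsilon/V\rceil\le m$. Fix a finitely supported prior over realizable distributions for $\mathcal H_L$. We construct a learner for $\mathcal H_L$ with $n$ examples:

1. Choose a copy $i$ uniformly, and draw distributions for the other copies independently from the prior.
2. Simulate $m$ examples with slices drawn from $\mathcal U$, using the next input example whenever copy $i$ occurs. If more than $n$ are needed, return a fixed classifier.
3. Run $\mathcal A$, and restrict its output to copy $i$.

Each input example is used at most once, so this learner is $(1,1/n)$-private.

Suppose the input distribution is also drawn from the prior. The simulation runs out of examples with probability at most $1/30$, by Markov's inequality. With an unlimited supply, $i$ is independent of the $V$ distributions and of the output of $\mathcal A$. With probability $29/30$, the average error over copies is at most $1/300$, and then at most a $1/30$ fraction of the copies have error above $1/10$. The total failure probability is at most $1/10$.

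On a finite domain, the $(1,1/n)$-private learners form a compact convex set, and the failure probability on each distribution is linear in the learner. By the minimax theorem and compactness, a single learner has failure probability at most $1/10$ on every realizable distribution. Therefore $n=\Omega(L)$, which for $L\ge C$ gives $m=\Omega(VL/\epsilon)$. ∎
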